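# A SHORT PROOF OF THE PADBERG–RAO THEOREM ON BOUNDED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Padberg and Rao proved that a bounded integer program is solvable in polynomial time if and only if its facet-identification problem is. We give a short, self-contained proof. As in their paper, the polytope may have any dimension, and facet-defining inequalities are written with integer coefficients of polynomially bounded length. In place of the ellipsoid method we use a weighted perceptron that consists of one loop and updates one integer matrix and one integer vector. The proof needs no volume estimates, rounding-error analysis, continued fractions or lattice reduction.

## 0. INTRODUCTION.

Let $n,\Delta\ge1$ be integers and let $S$ be an arbitrary subset of $\{0,1,\dots,\Delta\}^n$. For an integer vector $p$, the associated bounded integer program is

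$$\text{(P1)}\qquad \max\{p\cdot s \mid s\in S\}.$$

To solve (P1) is to produce an optimal point or to report that $S$ is empty. Put

$$P=\operatorname{conv}S,\qquad r=\dim P,\qquad \Xi=n^{n/2}\Delta^n,$$

with $r=-1$ for empty $S$. An inequality $f\cdot x\le f_0$ is *valid* if it holds on $S$. A valid inequality is *facet-defining* if it is tight at $r$ or more affinely independent points of $S$ and $f_0,\dots,f_n$ are integers of absolute value at most $\Xi$. Both requirements are those of Padberg and Rao; see [15], Section 1 and the convention following (2.3). The second problem of interest is the following.

**Facet Identification Problem:** *For a rational vector $y$, either confirm that $y\in P$ or produce a facet-defining inequality that $y$ violates.*

Theorem 3.6 of [15] says that if either problem is solvable in polynomial time, then so is the other. We derive both implications from one algorithm.

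The algorithm has positive integer parameters $d$ and $R$. It poses *queries* $x\in\mathbb Q^d$, and for each query it must be given an *answer* $a$ satisfying

$$a\in\mathbb Z^d,\qquad 0<\|a\|\le R,\qquad a\cdot x\le0, \tag{0.1}$$

where $\|\cdot\|$ is the Euclidean norm. Let $N$ be the least positive integer with

$$2^N>(1+N^2R^4)^{8d}, \tag{0.2}$$

so that $N=O(d\log(2dR))$, and let $K=2NR^2$. The algorithm ALG$(d,R)$ is as follows.

**Step 0:** (Start) Set $H=KI_d$ and $g=0$.

**Step 1:** (Query) Obtain an answer $a$ to the query $x=H^{-1}g$.

**Step 2:** (Update) Let the *weight* $w$ be the largest of the numbers $1,2,4,\dots$ with $w^2a^TH^{-1}a\le 1/(2N)$. Put $b=wa$. Replace $g$ by $g+b$ and $H$ by $H+bb^T$.

**Step 3:** (Stop) If fewer than $N^2$ queries have been made, go to Step 1. Otherwise output an answer $a_*$ that received the largest weight.

Section 1 shows that the inequalities $a\cdot z\ge0$ given by the answers force the equation $a_*\cdot z=0$ on every integer vector $z$ of norm at most $R$. Section 2 solves (P1) by collecting at most $n+1$ such equations. Section 3 finds a separating inequality in one run, turns it into a facet-defining one, and concludes with the main theorem. Section 4 treats b-matching as an example.

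Apart from elementary linear algebra and the existence of a hyperplane separating a polytope from an outside point, the proof uses one cited fact: ranks, nonsingular submatrices of maximal order, determinants and solutions of rational linear systems can be computed in polynomial time [8]. Throughout, *size* means binary length, and time is counted in bit operations.

The equivalence of optimization and separation was found independently by Grötschel, Lovász and Schrijver [10], Karp and Papadimitriou [13], and Padberg and Rao [15]. All three rely on the ellipsoid method, whose iterates must be rounded. The standard treatment [11] handles lower-dimensional polyhedra by simultaneous Diophantine approximation. Its theorem is more general than that of [15], since it covers rational polyhedra and needs no fixed bound on the separating inequalities. We do not reprove that extension.

Closest to the present paper is the work of Dadush, Végh and Zambelli [7]. They avoid Diophantine approximation by turning inequalities returned by the oracle into equations, and Section 2 follows this plan. Proposition 1.1 is an integer counterpart of their Theorem 6.12 on the ellipsoid method. Their algorithms work in real arithmetic and rest on a cutting-plane subroutine from which approximate dual certificates are extracted. No such subroutine or certificate is needed here.

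Other ingredients are also borrowed. With all weights equal to 1, ALG is the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [3], and estimate (1.4) below is Novikoff's argument [14]. Normalizing answers in the current metric, adding their outer products and tracking a determinant come from the rescaling methods of [6] and [12], which alternate first-order phases with rescaling steps. Chubanov [4] gave an oracle method whose analysis uses no volumes, and [1] combines a rescaled perceptron with restriction to subspaces. The perturbed objective of Section 2 and its use as a constraint appear in [15]. Lemmas 3.1 and 3.2 are a version of the tilting procedure of [2], [5], which has a precursor in Lemma 3.4 of [15].

What we have not found elsewhere is the single-loop integer algorithm with the analysis of Section 1, and the resulting proof of the whole equivalence. Because $H$ and $g$ change only by the addition of integers, a bound on the diagonal of $H$ replaces the usual precision analysis. The dimension and affine hull of $P$ are never computed, and no polar program is solved. We claim no gain in running time.

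## 1. EQUATIONS FORCED BY LINEAR INEQUALITIES.

**Proposition 1.1.** *Suppose that every query of ALG$(d,R)$ is answered as in (0.1). Then the algorithm runs in time polynomial in $d$ and $\log(R+1)$, not counting the time taken to supply the answers. If $z\in\mathbb Z^d$ satisfies $\|z\|\le R$ and $a\cdot z\ge0$ for every answer $a$, then $a_*\cdot z=0$.*

**Proof:** Let $T=N^2$. Write $x_k,a_k,w_k,b_k$ for the quantities of iteration $k$, and $H_k,g_k$ for the values after it. Let $w_*$ be the largest weight.

All eigenvalues of $H_{k-1}$ are at least $K$, so $0<a_k^TH_{k-1}^{-1}a_k\le R^2/K=1/(2N)$. Hence $w_k$ exists, and by its maximality $\sigma_k=b_k^TH_{k-1}^{-1}b_k$ satisfies

$$\frac1{8N}<\sigma_k\le\frac1{2N}.$$

We use the rank-one formulas

$$\det H_k=(1+\sigma_k)\det H_{k-1},\qquad H_k^{-1}=H_{k-1}^{-1}-\frac{H_{k-1}^{-1}b_kb_k^TH_{k-1}^{-1}}{1+\sigma_k}, \tag{1.1}$$

and the Cauchy–Schwarz inequality for a positive definite matrix $H$,

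$$(v\cdot z)^2\le(v^TH^{-1}v)(z^THz). \tag{1.2}$$

(a) *Some weight is large.* By (1.1), the inequality $(1+\frac1{8N})^{8N}\ge2$, and (0.2),

$$\det H_T\ge K^d\,2^{N/8}>(K+KN^2R^4)^d.$$

Every eigenvalue of $H_T$ is at most $K+\sum_k\|b_k\|^2\le K+N^2w_*^2R^2$. Comparing the two bounds gives

$$w_*^2>KR^2. \tag{1.3}$$

(b) *The sum $g_T$ is short.* By (1.1),

$$g_k^TH_k^{-1}g_k\le g_k^TH_{k-1}^{-1}g_k=g_{k-1}^TH_{k-1}^{-1}g_{k-1}+2\,b_k\cdot x_k+\sigma_k.$$

Since $b_k\cdot x_k\le0$ and $\sigma_k\le1/(2N)$, summation yields

$$g_T^TH_T^{-1}g_T\le N/2. \tag{1.4}$$

(c) *The equation.* Let $z$ be as in the statement, and put

$$h=z^TH_Tz=K\|z\|^2+\sum_k(b_k\cdot z)^2.$$

As $z^TH_{k-1}z\le h$, inequality (1.2) gives $0\le b_k\cdot z\le\sqrt{h/(2N)}$. Together with (1.4) it also gives $\sum_k b_k\cdot z=g_T\cdot z\le\sqrt{Nh/2}$. Therefore

$$\sum_k(b_k\cdot z)^2\le\sqrt{h/(2N)}\,\sqrt{Nh/2}=h/2.$$

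By the definition of $h$, this means $\sum_k(b_k\cdot z)^2\le K\|z\|^2$. In particular $w_*^2(a_*\cdot z)^2\le KR^2$. By (1.3), the integer $a_*\cdot z$ is zero.

(d) *Running time.* Apply (1.2) to $b_k$, the $j$-th unit vector and $H_{k-1}$. This gives $(b_k)_j^2\le\sigma_k(H_{k-1})_{jj}$, so one iteration multiplies a diagonal entry of $H$ by at most $1+\frac1{2N}$. The diagonal entries thus stay below $Ke^{N/2}$. They bound the absolute values of all entries of $H$, as well as the numbers $(b_k)_j^2$ and hence $w_k^2$. So $H$, $b$, $w$ and $g$ consist of integers of size $O(N+\log K)$. Each iteration computes $H^{-1}g$ and $H^{-1}a$ exactly from these integers and finds $w$ by doubling, all in polynomial time. ∎

We also need integer coordinates on a subspace. For a list $E$ of vectors, $E^\perp$ denotes the orthogonal complement of their span. For a set $J$ of indices, $z_J$ denotes the corresponding subvector of $z$.

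**Lemma 1.2.** *Let $E$ consist of $k\le n$ linearly independent vectors of $\mathbb Z^{n+1}$ with entries of absolute value at most $B$, where $B\ge1$. In polynomial time one can find an integer matrix $U$, an index set $J$ and an integer $D>0$ such that*

*(i) the columns of $U$ form a basis of $E^\perp$ and have entries of absolute value at most $n^{n/2}B^n$;*

*(ii) $Uz_J=Dz$ for all $z\in E^\perp$.*

**Proof:** Regard $E$ as a matrix with $k$ rows and choose a nonsingular $k\times k$ submatrix. Let $D$ be the absolute value of its determinant, with $D=1$ if $k=0$, and let $J$ index the remaining columns. A vector $z\in E^\perp$ is determined by $z_J$, which can be prescribed freely. For $j\in J$, let column $j$ of $U$ be the vector of $E^\perp$ that equals $D$ in position $j$ and $0$ in the other positions of $J$. These columns form a basis and satisfy (ii). By Cramer's rule their nonzero entries are, up to sign, $k\times k$ minors of $E$. Hadamard's inequality gives the bound in (i). ∎

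From now on we write $\hat y=(1,y)\in\mathbb R^{n+1}$ for $y\in\mathbb R^n$, and we identify the inequality $f\cdot x\le f_0$ with the vector $a=(f_0,-f)$. Thus $a$ is valid if $a\cdot\hat s\ge0$ for all $s\in S$, and $y$ violates $a$ if $a\cdot\hat y<0$. The vector $e_0=(1,0,\dots,0)$ is the trivial inequality $0\le1$.

## 2. POLYNOMIAL SOLUTION OF THE INTEGER PROGRAM.

Let $\beta$ be a given positive integer. A *$\beta$-separation routine* takes a rational $y$ and either confirms $y\in P$ or returns a valid integer inequality that $y$ violates, with entries of absolute value at most $\beta$. An algorithm for facet identification is such a routine with $\beta=(n\Delta)^n$.

**Theorem 2.1.** *Given a $\beta$-separation routine, (P1) can be solved in time polynomial in $n$, $\log(\Delta+1)$, $\log(\beta+1)$ and the size of $p$, not counting the time spent inside the routine.*

**Proof:** Put $c_j=(\Delta+1)^np_j+(\Delta+1)^{j-1}$ for $j=1,\dots,n$. For $s\in S$,

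$$c\cdot s=(\Delta+1)^n\,p\cdot s+\sum_{j=1}^n s_j(\Delta+1)^{j-1},$$

and the last sum lies between $0$ and $(\Delta+1)^n-1$. Hence a maximizer $s$ of $c$ also maximizes $p$, and its coordinates are the digits in base $\Delta+1$ of $c\cdot s \bmod (\Delta+1)^n$. It therefore suffices to find the number $\gamma^*=\max\{c\cdot s\mid s\in S\}$ or to detect that $S$ is empty.

To each $x=(x_0,x')\in\mathbb Q\times\mathbb Q^n$ we assign an integer vector $a$, its *cut*. If $x_0>0$, we first call the routine at $y=x'/x_0$.

(i) If $x_0\le0$, the cut is $e_0$.

(ii) If $x_0>0$ and $y\notin P$, the cut is the inequality returned by the routine.

(iii) If $x_0>0$ and $y\in P$, we *record* $\gamma=\lceil c\cdot y\rceil$. The cut is $(-\gamma-1,c)$, which demands an objective value of at least $\gamma+1$.

In all cases $a\cdot x\le0$, with strict inequality in (ii) and (iii). Since $|\gamma|\le\Delta\|c\|_1$, the entries of a cut are bounded in absolute value by $B=\beta+\Delta\|c\|_1$. Note that $B\ge\Delta$, because $c_1\neq0$. Put $R=(n+1)^2n^nB^{n+1}$.

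We maintain a list $E$ of linearly independent cuts, initially empty. As long as $e_0\notin\operatorname{span}E$, we perform the following *pass*.

> Compute $U,J,D$ for $E$ by Lemma 1.2. Run ALG$(|J|,R)$, answering each query $\xi$ by $U^Ta$, where $a$ is the cut of $U\xi$. Append to $E$ the cut that gave rise to the output.

The answers satisfy (0.1). They are integer vectors of norm at most $R$, and $(U^Ta)\cdot\xi=a\cdot U\xi\le0$. They are nonzero in cases (ii) and (iii) because this inequality is strict, and in case (i) because $e_0\notin\operatorname{span}E=\ker U^T$. In particular the appended cut lies outside $\operatorname{span}E$. So there are at most $n+1$ passes, each of polynomial length by Proposition 1.1.

We claim that every $s\in S$ violates some cut generated during the computation. Suppose that $s$ satisfies them all. We show by induction that $\hat s\in E^\perp$ throughout. If this holds at the start of a pass, then every answer in that pass satisfies

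$$(U^Ta)\cdot\hat s_J=D\,a\cdot\hat s\ge0 .$$

The vector $\hat s_J$ is integral, with norm at most $(n+1)\Delta\le R$. By Proposition 1.1 the appended cut is orthogonal to $\hat s$, which completes the induction. At termination $e_0\in\operatorname{span}E$, so $e_0\cdot\hat s=0$. But $e_0\cdot\hat s=1$, and the claim is proved.

Cuts of types (i) and (ii) are valid. Thus every $s\in S$ violates a cut of type (iii), that is, $c\cdot s\le\gamma$ for some recorded $\gamma$. If nothing was recorded, $S$ is therefore empty. Otherwise $P$ is nonempty, and every recorded $\gamma=\lceil c\cdot y\rceil$ is at most $\gamma^*$, since $c\cdot y\le\gamma^*$ and $\gamma^*$ is an integer. The largest recorded number then equals $\gamma^*$. ∎

## 3. POLYNOMIAL IDENTIFICATION OF FACETS.

In the next two lemmas $S$ is nonempty and a routine for (P1) is available. One call maximizes or minimizes any rational linear function over $S$. In particular, it decides whether an inequality is valid and, if it is not, yields a point of $S$ violating it. *Polynomial time* in these lemmas refers to $n$, $\log(\Delta+1)$ and the sizes of the given vectors, and excludes the time spent inside the routine.

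**Lemma 3.1.** *Let $a,u\in\mathbb Z^{n+1}$, where $a$ is valid and $u$ is not. In polynomial time one can find $t\in S$ such that $u\cdot\hat t<0$ and the inequality*

$$a'=(-u\cdot\hat t)\,a+(a\cdot\hat t)\,u \tag{3.1}$$

*is valid.*

**Proof:** Let $L=\Delta\|u\|_1$. For $s\in S$ with $u\cdot\hat s<0$, put $\rho(s)=(a\cdot\hat s)/(-u\cdot\hat s)$. This fraction lies in $[0,\Delta\|a\|_1]$ and has denominator at most $L$. For $\lambda\ge0$, a point $s\in S$ violates $a+\lambda u$ exactly when $u\cdot\hat s<0$ and $\rho(s)<\lambda$.

By bisection on $1\le k\le L^2\Delta\|a\|_1+1$, find the least integer $k$ for which $a+(k/L^2)u$ is not valid, together with a point $t\in S$ violating it. Both $\rho(t)$ and $\min\rho$ lie in the half-open interval $[(k-1)/L^2,\,k/L^2)$. Distinct fractions with denominators at most $L$ differ by at least $1/L^2$, so $\rho(t)=\min\rho$. Hence $a+\rho(t)u$ is valid, and $a'$ is a positive multiple of it. ∎

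**Lemma 3.2.** *Given a rational $y$ and a valid integer inequality $a$ that $y$ violates, one can find in polynomial time a facet-defining inequality that $y$ violates.*

**Proof:** Let $q$ be the least common denominator of the entries of $y$, and put $Y=q\hat y$. We maintain a list $E$, initially empty, of linearly independent vectors $\hat s$ with $s\in S$. We modify the integer vector $a$ so that at all times

$$a\text{ is valid},\qquad a\in E^\perp,\qquad a\cdot Y<0. \tag{3.2}$$

By (3.2), $Y\notin\operatorname{span}E$, and so $|E|\le n$.

Compute a basis of $(E\cup\{Y\})^\perp$ by Lemma 1.2, taking the empty basis if $|E|=n$. Test each basis vector and its negative for validity.

*Case 1: one of these vectors, $u$, is not valid.* Apply Lemma 3.1, replace $a$ by $a'$, append $\hat t$ to $E$, and repeat. By (3.1) we have $a'\cdot\hat t=0$, and $u$ is orthogonal to $Y$ and to the old list, so (3.2) is preserved. The list remains independent because $u\cdot\hat t\ne0$. This case therefore occurs at most $n$ times.

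Moreover, $\|a'\|_1\le2\Delta\|u\|_1\|a\|_1$, and Lemma 1.2 bounds the size of $u$ by a polynomial that does not involve $a$. Each repetition thus adds at most a fixed polynomial amount to $\log\|a\|_1$, and the total time is polynomial.

*Case 2: all these vectors are valid.* Then every $\hat s$ with $s\in S$ is orthogonal to the basis, and so lies in $V=\operatorname{span}(E\cup\{Y\})$. The vectors $\hat s$ span a space of dimension $r+1$. Hence $|E|\ge r$.

Apply Lemma 1.2 to $E$ alone, with $B=\Delta$. This gives an integer basis of $E^\perp$ with entries of absolute value at most $\Xi$. As $Y\notin\operatorname{span}E$, some member $\varphi$ of this basis has $\varphi\cdot Y\ne0$. Choose its sign so that $\varphi\cdot Y<0$.

The linear forms given by $\varphi$ and $a$ both vanish on $E$ and are both negative at $Y$. On $V$, one is therefore a positive multiple of the other, and so $\varphi$ is valid. It is violated by $y$, and it is tight at the $|E|\ge r$ affinely independent points listed in $E$. Output $\varphi$. ∎

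**Remark 3.3.** If $S$ is nonempty, every rational $y\notin P$ violates a facet-defining inequality. Indeed, some inequality is violated by $y$ and holds strictly on the finite set $S$. A small perturbation makes it rational, scaling makes it integral, and Lemma 3.2 applies.

We can now prove the theorem of Padberg and Rao.

**Theorem 3.4.** *For any family of sets $S\subseteq\{0,\dots,\Delta\}^n$, with $n$ and $\Delta$ given and with facet-defining inequalities as in Section 0, the following are equivalent.*

*(i) Problem (P1) can be solved for every integer $p$ in time and space polynomial in $n$, $\log(\Delta+1)$ and the size of $p$.*

*(ii) The facet-identification problem can be solved for every rational $y$ in time and space polynomial in $n$, $\log(\Delta+1)$ and the size of $y$.*

**Proof:** A bound on time is also a bound on space. Theorem 2.1 with $\beta=(n\Delta)^n$ shows that (ii) implies (i).

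Assume (i), and let $y$ be given, with least common denominator $q$. One call decides whether $S$ is empty. If it is, return $0\cdot x\le-1$. Otherwise run ALG$(n,R)$ with

$$R=n(n\Delta)^n+q(\|y\|_1+n\Delta).$$

For each query $\pi$, find $s\in S$ maximizing $\pi\cdot s$ and proceed as follows.

- If $s=y$, stop and report $y\in P$.
- If $\pi\cdot s<\pi\cdot y$, then $\pi\cdot x\le\pi\cdot s$ is valid and violated by $y$. Clear its denominators, apply Lemma 3.2, and stop with the result.
- Otherwise answer $q(y-s)$, which satisfies (0.1).

If all $N^2$ queries are answered, report $y\in P$. To justify this, suppose $y\notin P$. By Remark 3.3, $y$ violates a facet-defining inequality $f\cdot x\le f_0$. Then $f$ is an integer vector with $\|f\|\le\sqrt n\,\Xi\le R$, and $q(y-s)\cdot f>0$ for all $s\in S$. So every answer, including the output, has a positive product with $f$. This contradicts Proposition 1.1.

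The running time is polynomial by Proposition 1.1 and Lemma 3.2. ∎

**Remark 3.5.** In [15] the point $y$ is measured by $\log\bar a$, where $y=v+\alpha/q$ with $v\in S$, $\alpha\in\mathbb Z^n$ and $\bar a=\max_j|\alpha_j|$. Once $y$ has been read and put in this form, the two measures give the same notion of polynomial time. In one direction, the size of $\bar a$ is polynomial in $\log(\Delta+1)$ and the size of $y$.

In the other direction, any $q$ larger than $q_0=n(n\Delta)^n\bar a+1$ may be replaced by $q_0$. For $q\ge q_0$, a facet-defining inequality has $|f\cdot\alpha|<q$ and has integer slack at $v$. It is therefore violated by $v+\alpha/q$ exactly when it is tight at $v$ and $f\cdot\alpha>0$. This condition does not involve $q$, and by Remark 3.3 neither does membership in $P$.

## 4. AN APPLICATION TO B-MATCHING.

Consider a graph with positive integers $b_i$ on its nodes and $u_e$ on its edges. For a node set $W$, let $E(W)$ and $\delta(W)$ be the sets of edges with two ends and with one end in $W$, respectively. Write $x(F)=\sum_{e\in F}x_e$, and likewise for $b$ and $u$. Let $S$ be the set of integer vectors satisfying

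$$0\le x\le u,\qquad x(\delta(\{i\}))\le b_i\quad\text{for every node } i. \tag{4.1}$$

By a theorem of Edmonds and Johnson [9], $P$ is described by (4.1) and the inequalities

$$x(E(W))+x(F)\le\tfrac12\bigl(b(W)+u(F)-1\bigr), \tag{4.2}$$

where $F\subseteq\delta(W)$ and $b(W)+u(F)$ is odd. Padberg and Rao [16] give a polynomial algorithm that, for a rational point satisfying (4.1), finds a violated inequality (4.2) whenever there is one.

Checking (4.1) directly and then calling that algorithm is a $\beta$-separation routine with $\beta=\sum_ib_i+\sum_eu_e$. Theorem 2.1 therefore solves the weighted b-matching problem in polynomial time. Since the routine is only asked about exact membership in $P$, the tolerance analysis in Section 4 of [15] is not required.
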